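\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{enumitem,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\er}{\widehat{\cR}_{\cS}}
\newcommand{\bH}{\bar{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\underline{#1}}\ }

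\title{Sharp Stability Bounds and Logarithmic-Time Overfitting for AdaGrad in Smooth Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about adaptive gradient methods is whether they inherit the algorithmic stability of gradient descent on smooth convex losses. We show that diagonal AdaGrad does not, even when all of its coordinate step sizes stay below a level $\gamma\le 1/\beta$, where $\beta$ is the smoothness constant. First, we determine its worst-case stability. After $T$ full-batch steps, the bound for gradient descent is multiplied by $\exp(\Theta(\min\{\tau,(r^2\tau)^{1/3}\}))$, where $\tau=\gamma\beta T$ and $r$ is the total logarithmic variation of the preconditioner. The upper bound rests on the midpoint metric that Cayci used for stochastic Gauss--Newton. Second, we show that this instability causes overfitting. On a realizable smooth convex problem with $n$ samples, AdaGrad fits the training set in $\cO(\log n)$ steps, while every iterate and every average of iterates has constant population risk. Gradient descent needs $\Omega(n)$ steps to develop such a gap, and the order $\log n$ is optimal.
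\end{abstract}

\section{Introduction}
Algorithmic stability is the standard explanation of why gradient methods generalize in high dimension. If the loss is convex, $G$-Lipschitz and $\beta$-smooth, a gradient step of size $\gamma\le 1/\beta$ is non-expansive. Hence $T$ steps of gradient descent (GD) or stochastic gradient descent (SGD) on $n$ samples have expected generalization error at most $2\gamma G^2T/n$, in any dimension \citep{hardt2016}. Much of practice relies instead on adaptive methods, whose prototype is AdaGrad \citep{duchi2011,mcmahan2010}. With learning rate $\eta$ and damping $\delta$, its coordinate step sizes start below $\gamma=\eta/\delta$ and can only decrease. When $\gamma\le1/\beta$, each step is non-expansive in its own metric once the preconditioner is frozen, so one might expect the guarantee for GD to carry over. As far as we know, neither such a theorem nor a counterexample has been given.

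This paper answers the following two questions.
\begin{itemize}
\item \textbf{Stability:} \textit{On smooth convex losses with $\gamma\le1/\beta$, how far can one training point move the output of AdaGrad?}
\item \textbf{Generalization:} \textit{Can AdaGrad overfit at horizons where gradient descent provably cannot?}
\end{itemize}
The obstacle is a feedback loop. Two runs on neighboring datasets build different preconditioners, this difference separates their iterates, and the separation changes the preconditioners again. Our starting point is the analysis of stochastic Gauss--Newton by \citet{cayci2025}. It compares two runs in the \emph{midpoint} of their metrics, and splits each step into a co-coercive part, a gradient mismatch and a preconditioner mismatch. There, the large width of the network keeps the last term small however far apart the runs are. For AdaGrad no such bound is available. We instead pay for the mismatch with the energy dissipated by co-coercivity, and then build losses on which the resulting loop is an amplifier.

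\subsection{Main Contributions}
Let $\tau=\gamma\beta T$, and let $r$ bound the total logarithmic variation of the preconditioner, defined in \eqref{eq:var}.

\paragraph{\textbullet\hskip 3pt A stability bound for AdaGrad.} For full-batch diagonal AdaGrad, replacing one sample moves the output by at most
\[
\frac{10\gamma GT}{n}\,e^{5\Lambda},\qquad \Lambda=\min\big\{\tau,\,(r^2\tau)^{1/3}\big\}.
\]
Theorem~\ref{thm:upper} also covers mini-batches and the scalar and full-matrix variants. As $r\to0$, it recovers the bound of \citet{hardt2016} with its constant.

\paragraph{\textbullet\hskip 3pt A matching lower bound.} The factor $e^{\Theta(\Lambda)}$ is attained (Theorem~\ref{thm:lower}). Thus AdaGrad can be exponentially unstable for every $\gamma\le1/\beta$, and the cube-root exponent is the correct one.

\paragraph{\textbullet\hskip 3pt Overfitting in logarithmic time.} When $\eta\delta$ is small, there is a realizable smooth convex problem on which AdaGrad reaches training loss $\cO(1/n)$ but never has population risk below a constant (Theorem~\ref{thm:overfit}). With full batches and $\gamma=1/\beta$, this takes $\cO(\log n)$ steps, which is optimal, and dimension $\cO(n\log^2n)$ suffices. With single-sample batches and $\gamma\beta=n^{-1/2}$, it takes at most two epochs for large $n$.

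\subsection{Related Works}
\paragraph{Stability of first-order methods.} Uniform stability was introduced by \citet{bousquet2002} and applied to gradient methods by \citet{hardt2016}; see \citet{lei2020,bassily2020} for refinements. \citet{chen2018} conjectured a polynomial stability bound for Nesterov's method on smooth convex losses, and \citet{attia2021} disproved it by an exponential lower bound. That is the closest precedent for Theorem~\ref{thm:lower}. Its mechanism is momentum, which AdaGrad does not have, and it concerns stability rather than population risk.

\paragraph{Adaptive and preconditioned methods.} \citet{wilson2017} gave a least-squares classification problem on which undamped adaptive methods converge to a poor interpolant. With $\delta=0$ there is no upper bound on the step sizes, so that example does not address the questions above. \citet{nguyen2022} derived stability upper bounds for adaptive methods, and \citet{vary2026} studied the on-average stability of multipass SGD with a given preconditioner. We know of no earlier work that determines the worst-case growth for AdaGrad on convex losses. The midpoint metric and the three-term decomposition in Section~\ref{sec:analysis} are taken from \citet{cayci2025}, who mentions adaptive methods in deep learning as a possible extension but does not analyze them.

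\paragraph{Lower bounds in stochastic convex optimization.} Penalizing a nearly orthogonal codeword that describes the sample is an idea of \citet{feldman2016}. \citet{amir2021} and \citet{schliserman2024} steer GD to such points, and the latter work encodes the sample in the iterate. Those constructions for GD rely on non-smooth losses. We borrow their encode-and-decode outline, and obtain the required sensitivity from the preconditioner. To realize prescribed trajectories we use smooth convex interpolation \citep{taylor2017}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_H=\sqrt{w^\top Hw}$. The all-ones vector is $\one$. Unsubscripted $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

\section{Problem Setup}
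\subsection{Smooth Convex Learning}
Let $\cS=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\mathcal P$. For a loss $f(w;z)$ with $w\in\bR^d$, define
\[
\cR(w)=\bE_{z\sim\mathcal P}f(w;z),\qquad \er(w)=\frac1n\sum_{j=1}^nf(w;z_j),\qquad \gen(w;\cS)=\cR(w)-\er(w).
\]
\begin{assumption}\label{as:loss}
For every $z$, the function $f(\cdot;z)$ is convex and $G$-Lipschitz on $\bR^d$, and its gradient is $\beta$-Lipschitz.
\end{assumption}
Any average $F$ of such losses has a co-coercive gradient \citep{baillon1977}:
\begin{equation}\label{eq:coco}
\ip{\nabla F(w)-\nabla F(w')}{w-w'}\ge\beta^{-1}\|\nabla F(w)-\nabla F(w')\|^2.
\end{equation}

\subsection{Algorithmic Stability}
Two datasets are \emph{neighbors} if they differ in one entry. An algorithm $\mathcal A$ is $\epsilon$-uniformly stable if $\bE|f(\mathcal A(\cS);z)-f(\mathcal A(\cS');z)|\le\epsilon$ for all neighbors $\cS,\cS'$ and all $z$, where the two runs share their internal randomness. This implies $|\bE\,\gen(\mathcal A(\cS);\cS)|\le\epsilon$ \citep[Theorem~2.2]{hardt2016}.

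\section{AdaGrad for Empirical Risk Minimization}
Let $I_0,I_1,\ldots\subset[n]$ be batches of size $B$, chosen independently of the data, and let $F_t=B^{-1}\sum_{j\in I_t}f(\cdot;z_j)$. Given $\eta,\delta>0$, put $\gamma=\eta/\delta$. Starting from $w_0=0$ and $V_{-1}=I$, AdaGrad computes
\begin{equation}\label{eq:ada}
g_t=\nabla F_t(w_t),\qquad V_t=V_{t-1}+\delta^{-2}Q(g_t),\qquad H_t=V_t^{1/2},\qquad w_{t+1}=w_t-\gamma H_t^{-1}g_t .
\end{equation}
The \emph{diagonal}, \emph{scalar} and \emph{full-matrix} variants use $Q(g)=\mathrm{diag}(gg^\top)$, $\|g\|^2I$ and $gg^\top$, respectively. In the diagonal variant, coordinate $i$ has the step size $\eta/(\delta^2+\sum_{s\le t}g_{s,i}^2)^{1/2}$.

We measure the movement of the metric during a run by its \emph{variation}
\begin{equation}\label{eq:var}
\var_T=\sum_{t<T}\rho_t,\qquad \rho_t=\log\lambda_{\max}(V_{t-1}^{-1}V_t).
\end{equation}
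It is controlled by the usual log-determinant potential \citep{hazan2007,cayci2025}.

\begin{proposition}\label{prop:var}
The diagonal and full-matrix variants satisfy
\[
\var_T\le\log\det V_{T-1}\le d\log\Big(1+\frac{TG^2}{d\delta^2}\Big).
\]
The scalar variant satisfies $\var_T\le\log(1+TG^2/\delta^2)$.
\end{proposition}
The proof is in Appendix~\ref{app:upper}.

\section{Stability Bounds for AdaGrad}\label{sec:stab}
Primes denote the run on a neighboring dataset $\cS'$ with the same batches, and $j^\star$ is the index at which the datasets differ. Recall that $\tau=\gamma\beta T$.

\subsection{Upper and Lower Bounds}
\begin{theorem}[Stability of AdaGrad]\label{thm:upper}
Let Assumption~\ref{as:loss} hold and let $\gamma\le1/\beta$. Suppose that both runs have $\var_T\le r$, where $r>0$. Set
\[
\Lambda=\begin{cases}\min\{\tau,(r^2\tau)^{1/3}\}&\text{for the diagonal variant,}\\ \max\{r,(r^2\tau)^{1/3}\}&\text{for the scalar and full-matrix variants.}\end{cases}
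\]
If $j^\star$ belongs to exactly $k$ of the batches $I_0,\dots,I_{T-1}$, then
\[
\|w_T-w_T'\|\le\frac{2G}{B}\Big(\gamma k+4\sqrt{\gamma k\Lambda/\beta}\Big)e^{5\Lambda}.
\]
In particular, full-batch diagonal AdaGrad satisfies $\|w_T-w_T'\|\le10\gamma GTe^{5\Lambda}/n$.
\end{theorem}

If every index lies in $I_t$ with probability $B/n$, then $\bE k=TB/n$, and Jensen's inequality gives the following.

\begin{corollary}[Uniform stability]\label{cor:unif}
For such batches, with $r$ the bound in Proposition~\ref{prop:var}, the output $w_T$ is $\epsilon$-uniformly stable with
\[
\epsilon=\frac{2G^2}{\beta}\Big(\frac{\tau}{n}+4\sqrt{\frac{\tau\Lambda}{nB}}\Big)e^{5\Lambda}.
\]
\end{corollary}

\begin{remark}[Effect of damping and dimension]
If $\delta\to\infty$ with $\gamma$ fixed, then $\Lambda\to0$ and $\epsilon\to2\gamma G^2T/n$, the bound for SGD. If $T\to\infty$ with all other parameters fixed, then $\Lambda=\cO(T^{1/3}\log^{2/3}T)$. Hence the growth is subexponential in any fixed dimension, and uniformly in the dimension for the scalar variant.
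\end{remark}

The next result shows that the exponent has the right order.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $G,\beta,r>0$, $\gamma\le1/\beta$ and $T$ be such that $\Lambda=\min\{\tau,(r^2\tau)^{1/3}\}\ge C$. There is $\delta>0$ with the following property. For all sufficiently large $n$, there are a dimension $d$, a loss satisfying Assumption~\ref{as:loss}, neighbors $\cS,\cS'$ and a point $z$ such that both runs of full-batch diagonal AdaGrad have $\var_T\le r$, and
\[
G\,\|w_T-w_T'\|\ \ge\ f(w_T;z)-f(w_T';z)\ \ge\ c\,\frac{\gamma G^2T}{n}\,e^{c\Lambda}.
\]
\end{theorem}
The choice $r=\tau$ gives the growth $e^{c\gamma\beta T}$. The proof is in Appendix~\ref{app:amp}.

\subsection{Stability Analysis in the Midpoint Metric}\label{sec:analysis}
We use two lemmas, proved in Appendix~\ref{app:upper}. Define
\[
\Delta_t=w_t-w_t',\qquad \zeta_t=\nabla F_t(w_t)-\nabla F_t(w_t'),\qquad \xi_t=\nabla F_t(w_t')-\nabla F_t'(w_t').
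\]
Then $g_t-g_t'=\zeta_t+\xi_t$. Moreover $\|\xi_t\|\le2G/B$ if $j^\star\in I_t$, and $\xi_t=0$ otherwise. Let $\Xi=(\sum_{t<T}\|\xi_t\|^2)^{1/2}$ and
\[
r_t=\max\{\rho_t,\rho_t'\},\qquad b_t=\sum_{s<t}\sqrt{r_s}\,\|g_s-g_s'\|.
\]

\begin{lemma}[Stability of the preconditioner]\label{lem:H}
For all three variants and for $y\in\{H_t^{-1}g_t,(H_t')^{-1}g_t'\}$, we have $\|(H_t-H_t')y\|\le2\sqrt{r_t}\,b_{t+1}$.
\end{lemma}

\begin{lemma}[A bound without convexity]\label{lem:gain}
The diagonal variant satisfies $\|\Delta_T\|\le4e^{4\tau}\sqrt{\gamma\tau/\beta}\;\Xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bH_t=(H_t+H_t')/2\succeq I$ and $a_t=\|\Delta_t\|_{\bH_{t-1}}$. Since $\bH_t-H_t=H_t'-\bH_t=(H_t'-H_t)/2$, subtracting the two updates gives
\[
\Delta_{t+1}=\underbrace{\Delta_t-\gamma\bH_t^{-1}\zeta_t}_{(A_{t,1})}-\underbrace{\gamma\bH_t^{-1}\xi_t}_{(A_{t,2})}-\underbrace{\tfrac{\gamma}{2}\bH_t^{-1}(H_t'-H_t)\big(H_t^{-1}g_t+(H_t')^{-1}g_t'\big)}_{(A_{t,3})}.
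\]

\step{Bounding $(A_{t,1})$.} Let $\tilde a_t$ be the $\bH_t$-norm of this term. Both runs satisfy $V_t\preceq e^{r_t}V_{t-1}$. The square root is operator monotone, so $\bH_t\preceq e^{r_t/2}\bH_{t-1}$. Expanding the square and using \eqref{eq:coco} and $\gamma^2\le\gamma/\beta$, we get
\begin{equation}\label{eq:dissip}
\tilde a_t^2+\frac{\gamma}{\beta}\|\zeta_t\|^2\le\|\Delta_t\|_{\bH_t}^2\le e^{r_t/2}a_t^2 .
\end{equation}

\step{Bounding $(A_{t,2})$ and $(A_{t,3})$.} By $\bH_t\succeq I$ and Lemma~\ref{lem:H}, their $\bH_t$-norms are at most $\gamma\|\xi_t\|$ and $2\gamma\sqrt{r_t}\,b_{t+1}$. Therefore
\begin{equation}\label{eq:loop}
a_{t+1}\le\tilde a_t+\gamma\|\xi_t\|+2\gamma\sqrt{r_t}\,b_{t+1},\qquad b_{t+1}\le b_t+\sqrt{r_t}\big(\|\zeta_t\|+\|\xi_t\|\big).
\end{equation}

\step{Drift analysis.} For $\lambda>0$, let $\sL_t=a_t+\lambda b_t$. The dissipation in \eqref{eq:dissip} pays for the growth of $b_t$. Indeed, by Cauchy--Schwarz,
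\[
\tilde a_t+\lambda\sqrt{r_t}\,\|\zeta_t\|\le\Big(1+\frac{\lambda^2\beta r_t}{\gamma}\Big)^{1/2}e^{r_t/4}a_t .
\]
The first inequality in \eqref{eq:loop} gives $\sL_{t+1}\le(1+2\gamma\sqrt{r_t}/\lambda)(\tilde a_t+\gamma\|\xi_t\|+\lambda b_{t+1})$. Hence
\[
\sL_{t+1}\le\exp\Big(\frac{2\gamma\sqrt{r_t}}{\lambda}+\frac{\lambda^2\beta r_t}{2\gamma}+\frac{r_t}{4}\Big)\Big(\sL_t+(\gamma+\lambda\sqrt{r_t})\|\xi_t\|\Big).
\]
We have $\sL_0=0$, $\sum_{t<T}r_t\le2r$ and $\sum_{t<T}\sqrt{r_t}\le\sqrt{2rT}$. Put $\Lambda_0=(r^2\tau)^{1/3}$ and $\lambda^2=\gamma\Lambda_0/(\beta r)$. The exponents then sum to at most $(2\sqrt2+1)\Lambda_0+r/2$, and so
\[
\|\Delta_T\|\le\sL_T\le e^{4\Lambda_0+r/2}\Big(\gamma\sum_{t<T}\|\xi_t\|+\sqrt{2\gamma\Lambda_0/\beta}\;\Xi\Big).
\]
Since $\sum_{t<T}\|\xi_t\|\le2Gk/B$ and $\Xi\le2G\sqrt k/B$, this proves the bound with $\Lambda=\max\{r,\Lambda_0\}$ for all variants. If $r\le\tau$, then $r\le\Lambda_0\le\tau$, so the two definitions of $\Lambda$ agree. If $r>\tau$, the diagonal variant has $\Lambda=\tau$, and Lemma~\ref{lem:gain} applies. The last claim follows from $B=n$, $k=T$ and $\Lambda\le\tau$.
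\end{proof}

\section{Generalization Lower Bounds for AdaGrad}\label{sec:gen}
Instability on one pair of datasets need not harm generalization. We now give a problem on which AdaGrad fails for every sample.

\subsection{Overfitting in Logarithmic Time}
\begin{theorem}[Overfitting of AdaGrad]\label{thm:overfit}
Let $n\ge2$, $T_0\ge1$ and $G,\beta,\eta,\delta>0$, with $\gamma=\eta/\delta\le1/\beta$. Put
\[
\ell=\log\frac{2n}{\gamma\beta},\qquad K=\frac{G^2}{\beta\eta\delta},\qquad T_\star=T_0+\frac{C\ell}{\gamma\beta},
\]
and assume that $K\ge Cn\ell$. Then there are a dimension $d\le CK\gamma\beta T_\star$, a distribution $\mathcal P$ and a nonnegative loss satisfying Assumption~\ref{as:loss} with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Some $w^\star$ with $\|w^\star\|\le C\gamma GT_\star$ has $f(w^\star;z)=0$ for all $z$.
\item For every sample $\cS$ and every batch sequence with $I_0\cup\dots\cup I_{T_0-1}=[n]$, diagonal AdaGrad satisfies
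\[
\er(w_t)\le\frac{G^2}{\beta n}\quad\text{for all }t\ge T_\star,\qquad
\cR(\bar w)\ge c\,\frac{G^2}{\beta}\quad\text{for all }\bar w\in\mathrm{conv}\{w_t:t\ge0\}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:gen}. For full batches, Theorem~\ref{thm:upper} bounds the expected generalization error by $10G^2\tau e^{5\tau}/(\beta n)\le10G^2e^{6\tau}/(\beta n)$. Combining this with Theorem~\ref{thm:overfit} for $T_0=1$ gives the following.

\begin{corollary}[The overfitting time]
Consider full-batch diagonal AdaGrad with $1/n\le\gamma\beta\le1$ and $n\ge C$. If $\tau\le\frac1{12}\log n$, then $|\bE\,\gen(w_T;\cS)|\le10G^2/(\beta\sqrt n)$ for every problem satisfying Assumption~\ref{as:loss}. If $\tau\ge C\log n$ and $K\ge Cn\log n$, then $\gen(w_T;\cS)\ge cG^2/\beta$ for some such problem and every sample.
\end{corollary}

\begin{remark}[Comparison with gradient descent]
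On the problem with $T_0=1$, GD with step $\gamma$ satisfies
\[
\bE\,\cR(w_T)\le\frac{\|w^\star\|^2}{2\gamma T}+\frac{2\gamma G^2T}{n}.
\]
At $T\asymp\sqrt n\,T_\star$ this is $\cO(G^2\ell/(\beta\sqrt n))$. For AdaGrad, no stopping rule and no averaging scheme brings the risk below a constant. When $\gamma=1/\beta$ and $K\asymp n\log n$, the dimension is $\cO(n\log^2n)$.
\end{remark}

\begin{remark}[Mini-batches]
Take $B=1$, a permutation of the data in each epoch, and $\gamma\beta=n^{-1/2}$. Then $T_0=n$, and $T_\star\le2n$ for large $n$. After two epochs, AdaGrad has a constant generalization error, while that of SGD is at most $4G^2/(\beta\sqrt n)$ in expectation. Independent uniform batches satisfy the covering condition with probability at least $1-1/n$ once $T_0\ge2(n/B)\log n$.
\end{remark}

\begin{remark}[The condition on $K$]
Some lower bound on $K$ is necessary. Proposition~\ref{prop:var} gives $\var_T\le K\tau$, so the bound for GD is recovered as $K\to0$. We do not claim that the threshold $n\ell$ is optimal.
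\end{remark}

\subsection{The Amplification Mechanism}
Both lower bounds exploit the two inequalities in \eqref{eq:loop} in turn. Take two unused coordinates. In a short \emph{write} phase they receive the gradients $p+\alpha$ and $p-\alpha$, so that their accumulators come to differ by order $p\alpha$. In a \emph{read} phase that is $L$ times longer, both receive the gradient $p/\sqrt L$. Their step sizes now differ, and they drift apart by order $p^2\sqrt L\,\alpha$.

Convexity permits a gradient difference only where a comparable difference in position already exists. If $p^2\sqrt L$ is a large constant, the new separation permits writing $2\alpha$ into the next pair of coordinates. Thus $J$ doublings cost $r\asymp Jp^2$ and $\tau\asymp J/p^4$, which gives $J\asymp(r^2\tau)^{1/3}$. A further group of coordinates acts as a clock, so that one fixed convex function produces all the phases. For Theorem~\ref{thm:overfit}, the amplified signal is a codeword that identifies the training set.

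\section{Conclusions}
We determined the worst-case stability of full-batch diagonal AdaGrad on smooth convex losses, up to absolute constants in the prefactor and in the exponent. The preconditioner mismatch can amplify a perturbation exponentially, and it reduces the time needed to overfit from at least linear to logarithmic in the sample size. Our lower bounds are for the diagonal variant. Whether the upper bounds for the scalar and full-matrix variants are sharp, and what happens under the exponential forgetting of RMSProp and Adam, remain open.

\appendix
\section{Proofs for the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
All eigenvalues of $V_{t-1}^{-1}V_t$ are at least one, so $\rho_t\le\log\det V_t-\log\det V_{t-1}$. Sum over $t$, and apply the arithmetic--geometric mean inequality with $\mathrm{tr}\,V_{T-1}\le d+TG^2/\delta^2$. For the scalar variant, the sum of the $\rho_t$ equals $\log(1+\delta^{-2}\sum_{t<T}\|g_t\|^2)$.
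\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Since $V_{s-1}\succeq e^{-r_s}V_s$, both runs satisfy
\begin{equation}\label{eq:Q}
\delta^{-2}Q(g_s)=V_s-V_{s-1}\preceq r_sV_s\preceq r_sV_t,\qquad s\le t.
\end{equation}

\step{Diagonal and scalar variants.} Write $H_t=\mathrm{diag}(h)$ and $H_t'=\mathrm{diag}(h')$. By \eqref{eq:Q}, $|g_{s,i}|\le\delta\sqrt{r_s}\,h_i$ and $|g'_{s,i}|\le\delta\sqrt{r_s}\,h'_i$. Hence
\[
|h_i-h_i'|=\frac{\big|\sum_{s\le t}(g_{s,i}+g'_{s,i})(g_{s,i}-g'_{s,i})\big|}{\delta^2(h_i+h_i')}\le\frac1\delta\sum_{s\le t}\sqrt{r_s}\,|g_{s,i}-g'_{s,i}|.
\]
The triangle inequality gives $\|h-h'\|\le b_{t+1}/\delta$, and $\|y\|_\infty\le\delta\sqrt{r_t}$ gives the claim. The scalar case is the same computation with Euclidean norms in place of coordinates.

\step{Full-matrix variant.} Here \eqref{eq:Q} says that $\|H_t^{-1}g_s\|\le\delta\sqrt{r_s}$, and likewise for the second run. The matrix $X=H_t-H_t'$ solves
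\[
H_tX+XH_t'=\delta^{-2}\sum_{s\le t}\Big(g_s(g_s-g_s')^\top+(g_s-g_s')(g_s')^\top\Big).
\]
Use an eigenbasis of $H_t$ on the left and one of $H_t'$ on the right. Solving $H_tZ+ZH_t'=Y$ then divides the $(i,j)$ entry of $Y$ by the sum $\lambda_i+\lambda_j'$ of the corresponding eigenvalues. Thus $\|Z\|_F\le\min\{\|H_t^{-1}Y\|_F,\|Y(H_t')^{-1}\|_F\}$. Applying this to each rank-one term yields $\|X\|_F\le2b_{t+1}/\delta$. Finally, $\|y\|\le\delta\sqrt{r_t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We use a small-gain argument with exponential weights. In one coordinate, consider the map $(g_s)_{s\le t}\mapsto(g_s/h_s)_{s\le t}$, where $h_s^2=1+\delta^{-2}\sum_{i\le s}g_i^2$. Its Jacobian is $\mathrm{diag}(1/h_s)$ minus the triangular matrix with entries $g_sg_i/(\delta^2h_s^3)$ for $i\le s$. The squared Frobenius norm of the latter is at most
\[
\sum_s\frac{h_s^2-h_{s-1}^2}{h_s^4}\le\sum_s\big(h_{s-1}^{-2}-h_s^{-2}\big)\le1.
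\]
So the map is $2$-Lipschitz. With $u_s=\Delta_{s+1}-\Delta_s$, summing over coordinates gives
\begin{equation}\label{eq:causal}
\sum_{s\le t}\|u_s\|^2\le4\gamma^2\sum_{s\le t}\|g_s-g_s'\|^2\qquad\text{for every }t.
\end{equation}
Let $\vartheta=1/(1+4\gamma\beta)$ and $|u|_\vartheta^2=\sum_{s<T}\vartheta^{2s}\|u_s\|^2$. These weights are a nonnegative combination of indicators of initial segments. Hence \eqref{eq:causal} and $\|\zeta_s\|\le\beta\|\Delta_s\|$ imply $|u|_\vartheta\le2\gamma(\beta|\Delta|_\vartheta+\Xi)$. Since $\Delta_t=\sum_{s<t}u_s$, Young's convolution inequality gives
\[
|\Delta|_\vartheta\le\frac{\vartheta}{1-\vartheta}|u|_\vartheta=\frac{|u|_\vartheta}{4\gamma\beta}.
\]
Therefore $|u|_\vartheta\le4\gamma\Xi$, and $\|\Delta_T\|\le\vartheta^{-T}\sqrt T\,|u|_\vartheta\le4e^{4\tau}\gamma\sqrt T\,\Xi$. This is the claim, because $\gamma\sqrt T=\sqrt{\gamma\tau/\beta}$.
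\end{proof}

\section{The Amplifier and the Proof of Theorem~\ref{thm:lower}}\label{app:amp}

\subsection{Normalization and Interpolation}
For $\lambda_1,\lambda_2>0$, replace $f(w;z)$ by $(\lambda_1^2/\lambda_2)f(\lambda_2w/\lambda_1;z)$, and $(\gamma,\delta)$ by $(\gamma/\lambda_2,\lambda_1\delta)$. This multiplies $G$ by $\lambda_1$, $\beta$ by $\lambda_2$ and the iterates by $\lambda_1/\lambda_2$. It preserves $V_t$, $\gamma\beta$, $K$ and the conclusions of both lower bounds. We may therefore assume that
\[
\beta=5,\qquad\gamma\le1/5,\qquad\delta^2=1/\gamma .
\]
In Theorem~\ref{thm:lower} we are then free to choose $G$, and in Theorem~\ref{thm:overfit} we have $G^2=5K$. Each coordinate follows
\begin{equation}\label{eq:norm}
v_t=1+\gamma\sum_{s\le t}g_s^2,\qquad w_{t+1}=w_t-\gamma g_t/\sqrt{v_t}.
\end{equation}

We will prescribe the gradients first and find the function afterwards. The tool is the following form of smooth convex interpolation \citep{taylor2017}. We include its proof because our index set is infinite.

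\begin{lemma}[Interpolation]\label{lem:interp}
Let $(w_i,g_i,c_i)$ be a nonempty family with $\|g_i\|\le G_0$, and put $u_i=w_i-g_i/4$. Suppose that
\[
c_i-c_j-\ip{g_j}{u_i-u_j}\ge0\qquad\text{for all }i,j.
\]
Then there is a convex, $4$-smooth, $G_0$-Lipschitz function $f_0$ with $\nabla f_0(w_i)=g_i$ and $f_0(w_i)=c_i+\|g_i\|^2/8$.
\end{lemma}
\begin{proof}
The function $\Psi(u)=\sup_j\{c_j+\ip{g_j}{u-u_j}\}$ satisfies $\Psi(u_i)=c_i$. It is therefore finite, convex and $G_0$-Lipschitz, and $g_i\in\partial\Psi(u_i)$. Its Moreau envelope $f_0(w)=\min_u\{\Psi(u)+2\|w-u\|^2\}$ is convex, $4$-smooth and $G_0$-Lipschitz. At $w=w_i$ the minimizer is $u_i$, because $4(w_i-u_i)=g_i\in\partial\Psi(u_i)$. This gives both identities.
\end{proof}

\subsection{The Prescribed Trajectories}
Let $N=\lceil1/\gamma\rceil$, so that $1\le\gamma N\le2$. For an integer $M\ge1$, the tent function $\chi_M(k)=\max\{0,1-|k/M-1|\}$ satisfies
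\[
\sum_{k\in\mathbb Z}\chi_M(k)=M,\qquad\tfrac23M\le\sum_{k\in\mathbb Z}\chi_M(k)^2\le M.
\]
The construction takes the following data:
\begin{itemize}
\item an even $m$ and a set of codewords $\cC\subset\{\pm1\}^m$, each orthogonal to $\one$;
\item an integer $J\ge1$, a level $p\in(0,1/3]$, amplitudes $\alpha_j=2^{j-1}\alpha_1>0$ with $\alpha_J\le p$, and integers $L_1,\dots,L_J$ with $p^2\sqrt{L_j}\ge180$;
\item integer times $0\le t_-\le t_0<t_1<\dots<t_J\le t_+$ with $t_j=t_{j-1}+(3+2L_j)N$;
\item a seed $\varepsilon_t\in[0,p]$, vanishing outside $t_-\le t<t_+$, such that
\begin{equation}\label{eq:seed}
\gamma\sum_t\varepsilon_t^2\le1,\qquad\gamma\sum_{t<t_0}\varepsilon_t\ge18\alpha_1.
\end{equation}
\end{itemize}
We call $[t_-,t_+]$ the \emph{window}. The parameter consists of blocks $y^{(0)},\dots,y^{(J)}\in\bR^m$ and a clock in $\bR^{m_c}$.

\paragraph{Blocks.} Stage $j\in[J]$ occupies $[t_{j-1},t_j]$. It consists of a rest, a write phase and a read phase. The last two have the profiles
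\[
\phi_j(t)=\chi_N(t-t_{j-1}-N),\qquad\psi_j(t)=L_j^{-1/2}\chi_{L_jN}(t-t_{j-1}-3N).
\]
For $0\le j\le J$, define
\[
p_{t,j}=p\big(\phi_j(t)+\psi_j(t)\big),\qquad\kappa_{t,j}=\alpha_j\phi_j(t)+\alpha_{j+1}\phi_{j+1}(t),
\]
where terms containing $\phi_0$, $\psi_0$ or $\phi_{J+1}$ are zero.

\paragraph{Clock.} Put $W=2p\sqrt m$ and $q=W\sqrt{48\gamma(t_+-t_-)}$. Let $q_t=2q$ for $t\le t_-$, let $q_t$ decrease linearly to $q$ across the window, and let $q_t=q(1-\gamma)^{t-t_+}$ for $t\ge t_+$. Take any integer $m_c\ge\gamma\sum_{t\ge0}q_t^2$. The \emph{clock reading} $\theta$ is the component of the clock along $\one/\sqrt{m_c}$.

\paragraph{Trajectories.} For $\sigma\in\cC$, let $g_t^\sigma$ equal $p_{t,j}\one+\kappa_{t,j}\sigma$ on block $j$ and $-q_t\one/\sqrt{m_c}$ on the clock. Let $w_t^\sigma$ be the solution of \eqref{eq:norm} that starts at zero and is driven by $g_t^\sigma$, with the seed $-\varepsilon_t\sigma$ added on block $0$.

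Coordinates of a block that have the same sign in $\sigma$ receive the same gradients. So block $j$ of $w_t^\sigma$ has the form $\mu_{t,j}\one+e_{t,j}\sigma$, where $\mu_{t,j}$ and $e_{t,j}$ do not depend on $\sigma$. By symmetry $\mu_{t,0}=0$.

\begin{lemma}[Amplification]\label{lem:amp}
For all $t$ and $j\in[J]$, we have $e_{t,0}\ge-2\alpha_1$ and $e_{t,j}\ge-6\alpha_j$. Moreover,
\[
e_{t,0}\ge7\alpha_1\quad(t\ge t_0),\qquad e_{t,j}\ge\max\Big\{14,\frac{p^2\sqrt{L_j}}{18}\Big\}\alpha_j\quad(t\ge t_j).
\]
\end{lemma}
\begin{proof}
On block $0$, all coordinates share one accumulator, which is at most $2+2\alpha_1^2\le4$. Hence $e_{t,0}\ge\frac\gamma2\sum_{s<t}\varepsilon_s-\gamma N\alpha_1$, and both claims for this block follow from \eqref{eq:seed}.

Fix $j\ge1$, and let $v_t^\pm$ be the accumulators of the coordinates with $\sigma_i=\pm1$. Then
\[
1\le v_t^\pm\le1+\gamma N(4p^2+p^2+p^2)\le3,\qquad v_t^+-v_t^-=4\gamma\sum_{s\le t}p_{s,j}\kappa_{s,j}\ge0.
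\]
The derivative of $v^{-1/2}$ is at most $-1/12$ on $[1,3]$. Thus
\begin{align}
e_{t+1,j}-e_{t,j}&=\frac{\gamma p_{t,j}}{2}\Big((v_t^-)^{-1/2}-(v_t^+)^{-1/2}\Big)-\frac{\gamma\kappa_{t,j}}{2}\Big((v_t^-)^{-1/2}+(v_t^+)^{-1/2}\Big)\nonumber\\
&\ge\frac{\gamma p_{t,j}}{24}(v_t^+-v_t^-)-\gamma\kappa_{t,j}.\label{eq:e}
\end{align}
The negative terms sum to at most $3\gamma N\alpha_j\le6\alpha_j$ in absolute value, so $e_{t,j}\ge-6\alpha_j$. After the write phase, $v_t^+-v_t^-\ge\frac83p\alpha_j$. Over the read phase, $\gamma\sum_tp_{t,j}\ge p\sqrt{L_j}$. For $t\ge t_j$ we obtain $e_{t,j}\ge(p^2\sqrt{L_j}/9-6)\alpha_j$, and $p^2\sqrt{L_j}\ge180$ completes the proof.
\end{proof}

Put $u_t^\sigma=w_t^\sigma-g_t^\sigma/4$ and $\bar g_t^\sigma=(g_t^\sigma+g_{t+1}^\sigma)/2$. Define
\[
c_0=0,\qquad c_{t+1}=c_t+\ip{\bar g_t^\sigma}{u_{t+1}^\sigma-u_t^\sigma}.
\]
These numbers do not depend on $\sigma$, because $\ip{\sigma}{\one}=0$ and $\|\sigma\|^2=m$. Let $\omega(s,t)$ be the length of the part of the window that lies between $s$ and $t$.

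\begin{lemma}[Consistency with convexity]\label{lem:cons}
For all $s,t\ge0$ and $\sigma,\sigma'\in\cC$,
\[
D(t,\sigma;s,\sigma'):=c_t-c_s-\ip{g_s^{\sigma'}}{u_t^\sigma-u_s^{\sigma'}}\ge0.
\]
If $\kappa_{s,j}=0$ for all $j$, or $e_{t,j}=\kappa_{t,j}=0$ for all $j$, then $D(t,\sigma;s,\sigma')\ge20mp^2\gamma^2\omega(s,t)^2$. Also, $\|g_t^\sigma\|\le2q+W$.
\end{lemma}
\begin{proof}
We treat a single trajectory first.

\step{Equal codewords.} Drop the superscript $\sigma$. By the definition of $c_t$,
\begin{equation}\label{eq:D}
D(t,\sigma;s,\sigma)=\mathrm{sign}(t-s)\sum_{k=\min\{s,t\}}^{\max\{s,t\}-1}\ip{\bar g_k-g_s}{u_{k+1}-u_k}.
\end{equation}
Write $\nu_k=\omega(s,k+\frac12)$, and split each term into a clock part and a block part.

The clock accumulators are at most $2$, so $\theta_{k+1}-\theta_k\ge\gamma q_k/2$. Since $t_+-t_-\ge N$, we also have $0\le q_k-q_{k+1}\le\gamma q_k$. The clock reading of $u_k$ is $\theta_k+q_k/4$, and hence it increases by at least $\gamma q_k/4$ at step $k$. So every clock part in \eqref{eq:D}, including its sign, is nonnegative. For $t_-\le k<t_+$ it is at least
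\[
\frac{q\nu_k}{t_+-t_-}\cdot\frac{\gamma q}{4}=12W^2\gamma^2\nu_k.
\]

At most one profile is nonzero on any interval $[k,k+1]$. So the block part of $g_k$ has norm at most $\sqrt{3m}\,p\le W$, and it changes by at most $W/N\le\gamma W$ per step. This also gives the bound on $\|g_t^\sigma\|$. The block part of $g_k$ vanishes for $k\le t_-$ and for $k\ge t_+$. Thus the block part of $u_{k+1}-u_k$ vanishes unless $t_-\le k<t_+$. In that case its norm is at most $\gamma(W+p\sqrt m)+\gamma W/4\le2\gamma W$, and the block part of the term in \eqref{eq:D} is at least $-2W^2\gamma^2\nu_k$.

Over the indices in \eqref{eq:D} with $t_-\le k<t_+$, the numbers $\nu_k$ sum to $\omega(s,t)^2/2$. Therefore
\begin{equation}\label{eq:slack}
D(t,\sigma;s,\sigma)\ge5W^2\gamma^2\omega(s,t)^2=20mp^2\gamma^2\omega(s,t)^2.
\end{equation}

\step{Different codewords.} Since both codewords are orthogonal to $\one$,
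\begin{equation}\label{eq:cross}
D(t,\sigma;s,\sigma')=D(t,\sigma';s,\sigma')+\big(m-\ip{\sigma}{\sigma'}\big)\sum_{j=0}^J\kappa_{s,j}\Big(e_{t,j}-\frac{\kappa_{t,j}}4\Big).
\end{equation}
The sum vanishes in the two special cases of the lemma, which proves the second claim. For the first claim, it remains to treat times $s$ with $\phi_j(s)>0$ for some $j$. The sum then equals
\[
\alpha_j\phi_j(s)\Big(e_{t,j-1}+e_{t,j}-\frac{\kappa_{t,j-1}+\kappa_{t,j}}4\Big)\ge\alpha_j\phi_j(s)\big(e_{t,j-1}-7\alpha_j\big),
\]
where we used $e_{t,j}\ge-6\alpha_j$ and $\kappa_{t,j-1}+\kappa_{t,j}\le3\alpha_j$.

If $t\ge t_{j-1}$, this is nonnegative by Lemma~\ref{lem:amp}. If $t<t_{j-1}$, then $e_{t,j-1}\ge-3\alpha_j$, so the last term of \eqref{eq:cross} is at least $-20mp^2$. In this case the $N$ resting steps of stage $j$ lie between $t$ and $s$. Hence $\gamma\omega(s,t)\ge1$, and \eqref{eq:slack} makes \eqref{eq:cross} nonnegative.
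\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $r$ by $\min\{r,\tau\}$ does not change $\Lambda$. So assume that $r\le\tau$, in which case $\Lambda^3=r^2\tau$ and $r\le\Lambda\le\tau$. Take $m=2$, $\sigma=(1,-1)$, $\cC=\{\pm\sigma\}$, and
\[
J=\lfloor c_*\Lambda\rfloor,\qquad p^2=\frac{r}{30\Lambda},\qquad L_j=\Big\lceil\frac{180^2}{p^4}\Big\rceil\lesssim\frac\tau\Lambda,\qquad t_-=0,\quad t_0=\lceil T/2\rceil,\quad t_+=T.
\]
The stages last at most $5JL_1N\lesssim c_*T$ steps. Fix the absolute constant $c_*\le1$ so that this is at most $T/4$. The hypothesis $\Lambda\ge C$ then ensures $J\ge1$, $T\ge2$ and $t_J\le T$.

The number $G_0=2q+W$ does not depend on $n$. Set
\[
\varepsilon_t=G_0/n\quad(t<T),\qquad\alpha_1=\frac{\gamma TG_0}{36n}.
\]
For large $n$ we have $\alpha_J\le p$, $\varepsilon_t\le p$ and $\gamma\sum_t\varepsilon_t^2\le\min\{1,r/3\}$, so \eqref{eq:seed} holds. Enlarge $m_c$ until $\gamma\sum_tq_t^2/m_c\le r/3$.

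Lemmas~\ref{lem:interp} and~\ref{lem:cons} give a function $f_0$ with $\nabla f_0(w_t^{\pm\sigma})=g_t^{\pm\sigma}$ and $f_0(w_t^\sigma)=f_0(w_t^{-\sigma})$. On the sample space $\{-1,0,1,*\}$, define
\[
f(w;z)=f_0(w)-zG_0\ip{\sigma}{y^{(0)}}\quad(z\ne*),\qquad f(w;*)=f_0(w)+G_0\ip{\sigma}{y^{(J)}}.
\]
Assumption~\ref{as:loss} holds with $G=3G_0$. Let $\cS=(1,0,\dots,0)$ and $\cS'=(-1,0,\dots,0)$. The linear terms of the two empirical risks supply exactly the seeds for $\sigma$ and $-\sigma$. By induction, $w_t=w_t^\sigma$ and $w_t'=w_t^{-\sigma}$ for $t\le T$.

In either run, $\rho_t\le\gamma\|g_t\|_\infty^2$. Each stage contributes at most $5p^2\gamma N\le10p^2$ to the sum of these bounds, while the seed and the clock each contribute at most $r/3$. So $\var_T\le10Jp^2+2r/3\le r$. Finally, Lemma~\ref{lem:amp} gives
\[
f(w_T;*)-f(w_T';*)=4G_0e_{T,J}\ge56\,G_0\,2^{J-1}\alpha_1\ge c\,\frac{\gamma G^2T}{n}e^{c\Lambda}.
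\]
The remaining inequality is the Lipschitz property of the loss.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:overfit}]
We keep the normalization of Appendix~\ref{app:amp}. Let $\mathcal P$ be uniform on $[2n]$. The construction records the set of values in the sample, converts it into a very small codeword, and amplifies the codeword. The loss then penalizes the values outside that set.

\step{Parameters.} Take
\[
p=\tfrac13,\qquad J=1+\big\lceil\log_2(24n^2/\gamma^3)\big\rceil\asymp\ell,\qquad\alpha_J=p,\qquad L_j=1620^2\ \ (j<J),\qquad L_J=1620^2J,
\]
and $t_-=T_0-1$, $t_0=T_0+1$, $t_+=t_J+16N$. The seed acts only at time $T_0$, with
\[
\varepsilon:=\varepsilon_{T_0}=\frac{18\alpha_1}{\gamma}\le\frac{\gamma^2}{4n^2}.
\]
Then \eqref{eq:seed} holds, $\gamma(t_+-t_-)\asymp J$, and $q^2\asymp mJ$. Take $m_c=\lceil\gamma\sum_tq_t^2\rceil$.

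Let $m$ be the largest multiple of $2n$ with $C_*mJ\le G^2$, for a large absolute constant $C_*$. The hypothesis $K\ge Cn\ell$ ensures that $m\ge48n$ and $mJ\asymp G^2$.

To each $A\subset[2n]$ assign $\sigma_A=(\omega_A,-\omega_A)$, where the $\omega_A$ are independent and uniform in $\{\pm1\}^{m/2}$. For $A\ne A'$, Hoeffding's inequality shows that $|\ip{\sigma_A}{\sigma_{A'}}|>m/2$ with probability at most $2e^{-m/16}$. There are fewer than $2^{4n-1}$ pairs, and $2^{4n}e^{-3n}<1$. So we can fix the codewords such that
\begin{equation}\label{eq:code}
|\ip{\sigma_A}{\sigma_{A'}}|\le m/2\qquad(A\ne A').
\end{equation}
Let $\cC=\{\pm\sigma_A:A\subset[2n]\}$.

\step{Converting a record into a codeword.} Append a record block $x\in\bR^m$ to the parameter, and split its coordinates into $2n$ groups $P_z$ of equal size. Say that $x$ \emph{records} $A$ if $x_i\in[\gamma^2/(2n),\gamma]$ for $i\in\bigcup_{z\in A}P_z$ and $x_i=0$ otherwise. Let $\hat\sigma$ denote $\sigma$ placed in block $0$.

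At time $T_0$, all blocks of $w_{T_0}^\sigma$ and $g_{T_0}^\sigma$ vanish, so these vectors do not depend on $\sigma$. Consider the following triples of point, gradient and constant:
\begin{align*}
&\big((w_t^\sigma,x),\ (g_t^\sigma,0),\ c_t\big)&&\text{for }t\ne T_0,\ \sigma\in\cC,\ x\in[0,\gamma]^m,\\
&\big((w_{T_0}^{\sigma_A},x),\ (g_{T_0}^{\sigma_A}-\varepsilon\hat\sigma_A,\,x),\ c_{T_0}+\tfrac38\|x\|^2\big)&&\text{for $x$ that records $A$.}
\end{align*}
We verify the condition of Lemma~\ref{lem:interp}. Let its index $i$ correspond to $(t,\sigma,x)$ and its index $j$ to $(s,\sigma',x')$.
\begin{itemize}
\item If $s,t\ne T_0$, the condition is Lemma~\ref{lem:cons}.
\item If $s=t=T_0$, the left side equals $\frac38\|x-x'\|^2-\frac{\varepsilon^2}4(m-\ip{\sigma}{\sigma'})$. This is nonnegative if $x$ and $x'$ record the same set. Otherwise they differ by at least $\gamma^2/(2n)$ on a whole group, and the left side is at least $\frac38\cdot\frac{m}{2n}\cdot\frac{\gamma^4}{4n^2}-\frac{m\varepsilon^2}{2}\ge0$.
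\item If $s=T_0\ne t$, the left side equals
\[
D(t,\sigma;s,\sigma')+\tfrac38\|x'\|^2-\ip{x'}{x}+\varepsilon\big(e_{t,0}-\tfrac14\kappa_{t,0}\big)\ip{\sigma'}{\sigma}-\tfrac14m\varepsilon^2 .
\]
Since $|e_{t,0}|+\kappa_{t,0}/4\le\gamma\varepsilon+3\alpha_1\le\varepsilon/2$, this is at least $D(t,\sigma;s,\sigma')-2m\gamma^2$.
\item If $t=T_0\ne s$, the left side equals $D(t,\sigma;s,\sigma')+\frac38\|x\|^2-\frac\varepsilon4\kappa_{s,0}\ip{\sigma'}{\sigma}$. This is also at least $D(t,\sigma;s,\sigma')-2m\gamma^2$.
\end{itemize}
In the last two cases, $\omega(s,t)\ge1$ and $e_{T_0,j}=\kappa_{T_0,j}=0$ for all $j$. The second claim of Lemma~\ref{lem:cons} then gives $D\ge\frac{20}9m\gamma^2$, which suffices. We obtain a convex, $4$-smooth interpolant $f_0$ with Lipschitz constant at most $2q+W+2\sqrt m\lesssim\sqrt{mJ}$.

As $t\to\infty$, we have $g_t^\sigma\to0$, and $w_t^\sigma$ converges to a point $w_\infty^\sigma$. By continuity of the gradient, every $(w_\infty^\sigma,x)$ with $x\in[0,\gamma]^m$ minimizes $f_0$. Subtract a constant so that $\min f_0=0$.

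\step{The loss.} Let $E=e_{t_J,J}$. Lemma~\ref{lem:amp} gives $E\ge\frac{10}3\sqrt J$. Up to the end of the last write phase, $|e_{t,J}|\le2p\gamma N\le E$. During the last read phase $e_{t,J}$ is nondecreasing by \eqref{eq:e}, and afterwards it is constant. Hence
\begin{equation}\label{eq:E}
|e_{t,J}|\le E\quad\text{for all }t,\qquad e_{t,J}=E\quad\text{for }t\ge t_J.
\end{equation}
Let $\hub_R(s)$ equal $s^2/2$ for $|s|\le R$ and $R|s|-R^2/2$ otherwise. With $R=\frac12\sqrt{mJ}$, define
\begin{gather*}
\cK_z=\bR\one+\mathrm{conv}\{\pm E\sigma_A:z\in A\},\\
f(w;z)=f_0(w)+\sum_{i\in P_z}\hub_\gamma(x_i-\gamma)+\hub_R\big(\mathrm{dist}(y^{(J)},\cK_z)\big).
\end{gather*}
The last term is the Moreau envelope of $R\,\mathrm{dist}(\cdot,\cK_z)$, so it is convex, $1$-smooth and $R$-Lipschitz. The middle term is convex, $1$-smooth and $\sqrt m$-Lipschitz, and it acts on different coordinates from the last. Thus $f$ is nonnegative, convex and $5$-smooth. It is $G$-Lipschitz if $C_*$ is large enough. The dimension is $m_c+(J+2)m\lesssim G^2\gamma T_\star$, as required.

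Fix any $\sigma\in\cC$, and let $w^\star$ be the midpoint of $(w_\infty^\sigma,\gamma\one)$ and $(w_\infty^{-\sigma},\gamma\one)$. It minimizes $f_0$, its record equals $\gamma\one$, and its block $J$ lies in $\bR\one\subset\cK_z$. So $f(w^\star;z)=0$ for all $z$. Also $\|w^\star\|\lesssim\gamma Gt_++q+\sqrt m\lesssim\gamma GT_\star$. This proves (i).

\step{The run of AdaGrad.} Let $A$ be the set of values that occur in $\cS$. We claim that $w_t=(w_t^{\sigma_A},x_t)$ with $x_t\in[0,\gamma]^m$, and argue by induction.

By \eqref{eq:E}, block $J$ of such a point lies in $\cK_z$ for every $z\in A$. Hence the last term of every training loss vanishes together with its gradient. At a time $t\ne T_0$, a record coordinate $i\in P_z$ has gradient $\pi_{t,z}(x_{t,i}-\gamma)$, where $\pi_{t,z}$ is the fraction of the batch equal to $z$. So it moves toward $\gamma$ without passing it. If $z\notin A$, it stays at zero. If $z\in A$, then $z$ first appears in a batch before time $T_0$. At that step $\pi_{t,z}\ge1/n$ and the accumulator is at most $4$, so the coordinate reaches at least $\gamma^2/(2n)$.

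Therefore $x_{T_0}$ records $A$, and at time $T_0$ the gradient of $f_0$ supplies exactly the seed $-\varepsilon\sigma_A$. That step replaces each record coordinate by a convex combination of itself, $0$ and $\gamma$. At all other times $\nabla f_0(w_t)=(g_t^{\sigma_A},0)$. This proves the claim.

\step{Training loss.} For $t\ge t_+$, only the clock distinguishes $w_t^{\sigma_A}$ from $w_\infty^{\sigma_A}$, and $\theta_\infty-\theta_t\le\gamma\sum_{s\ge t}q_s=q_t$. Convexity gives $f_0(w_t)\le q_t(\theta_\infty-\theta_t)\le q_t^2$. The record term is at most $m/n$. For $t\ge t_++N\log n$ we obtain
\[
\er(w_t)\le\frac{q^2+m}{n}\le\frac{G^2}{5n},
\]
if $C_*$ is large enough. Since $t_++N\log n\le T_\star$, the first part of (ii) follows.

\step{Population risk.} Let $\bar w$ be a convex combination of iterates, and let $\lambda$ be its total weight on the times $t<t_J$.

Suppose first that $\lambda>1/8$. We have $\theta_{t_+}-\theta_{t_J}\ge16N\gamma q/2\ge8q$ and $\theta_\infty-\theta_{t_+}\le q$. Hence the clock reading $\bar\theta$ of $\bar w$ is at most $\theta_{t_+}$. The gradient of $f_0$ at $w_{t_+}$ has only a clock component, of norm $q$. By convexity and $4$-smoothness,
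\[
\cR(\bar w)\ge f_0(\bar w)\ge f_0(w_{t_+})+q(\theta_{t_+}-\bar\theta)\ge\frac{q^2}{8}\asymp G^2.
\]

Suppose next that $\lambda\le1/8$. By \eqref{eq:E}, block $J$ of $\bar w$ has inner product at least $\frac34Em$ with $\sigma_A$. If $z\notin A$, then by \eqref{eq:code} every point of $\cK_z$ has inner product at most $\frac12Em$ with $\sigma_A$. The distance from this block to $\cK_z$ is therefore at least $\frac14E\sqrt m\ge R$. At least half of the values $z\in[2n]$ lie outside $A$, so
\[
\cR(\bar w)\ge\frac12\cdot\frac{R^2}{2}=\frac{mJ}{16}\asymp G^2 .
\]
This proves the second part of (ii).
\end{proof}

\end{document}
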